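\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{Def}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\f}{\boldsymbol{f}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\di}{\boldsymbol{d}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\be}{\boldsymbol{\beta}}
\newcommand{\sh}{\hat{\boldsymbol{s}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setD}{\mathcal{D}}
\newcommand{\setF}{\mathcal{F}}
\newcommand{\setN}{\mathcal{N}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
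\DeclareMathOperator{\soft}{soft}

\begin{document}

\title{A Short Convergence Proof for Online Learning of Any-to-Any Path Loss Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any-to-any (A2A) path loss maps predict the attenuation between arbitrary pairs of locations. Gutierrez-Estevez, Kasparick, Cavalcante and Sta\'nczak learn such maps with an online alternating algorithm, and their main theorem states that its estimates approach the stationary points of a non-convex expected cost almost surely. Existing proofs of results of this type use empirical processes and quasi-martingales, or general theorems of stochastic approximation. We give a proof that rests on one elementary inequality, a variance bound and a telescoping sum. It never differentiates the cost, and it removes the assumptions that the iterates stay in a compact set and accumulate in its interior. We also close a gap in the original treatment of the inner loop, and for this step alone we use the \L{}ojasiewicz inequality. Two conditions that the original proof uses tacitly, on the stopping criterion and on the step sizes, are stated in weaker form, and an example shows that neither can be omitted.
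\end{abstract}

\section{Introduction}

Vehicles and sensors that communicate directly with each other can plan their transmissions if they know how strongly each link is attenuated. The links are too many to be measured one by one, so their path loss has to be inferred from a stream of sparse measurements. A common approach explains the shadowing of all links by a single spatial loss field (SLF), weighted by a window function \cite{agrawal}.

Gutierrez-Estevez \emph{et al.} \cite{source} learn the SLF and the window function together. For each new batch of measurements, an inner loop alternates between steps in the two unknowns. The outer loop then adds the result to a running surrogate of the cost. The main result \cite[Theorem 1]{source} has four parts. The first three describe the inner loop, and the fourth states that the SLF estimates converge almost surely to the set of stationary points. The purpose of this paper is a simpler proof of that theorem.

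\subsection{Prior Art}

The analysis in \cite{source} follows the route of Mairal \emph{et al.} \cite{mairal10} and Razaviyayn \emph{et al.} \cite{ssum}; see also \cite{mairal13}. Donsker's theorem and the quasi-martingale convergence theorem show that the surrogate values converge. A lemma on positive series shows that the gap between surrogate and empirical cost vanishes at the iterates, and the Glivenko--Cantelli theorem transfers this to the expected cost. A limiting surrogate is then extracted, in \cite{source,ssum} by the Arzel\`a--Ascoli theorem. Finally, its gradient is matched with that of the cost, which requires a theorem on the differentiability of optimal values. Mensch \emph{et al.} \cite{mensch} and Lyu \cite{lyu} extend this route to inexact computations, and the latter also covers dependent data and gives rates.

A second route regards the coefficients of the surrogate as a stochastic approximation scheme \cite{cappe,dieuleveut,tran}. Almost sure convergence is then obtained by verifying the hypotheses of a general theorem for such schemes, as in the recent work \cite{tran}.

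The inner loop is an instance of proximal alternating linearized minimization. Bolte \emph{et al.} \cite{palm} prove convergence of that method with the \L{}ojasiewicz inequality when the step sizes are bounded away from zero, which \cite{source} does not require. The argument in \cite{source} shows instead that the composed iterations forget their starting point. This does not give convergence, because the mappings change from step to step: the constant mappings $f\mapsto(-1)^n$ are contractions too.

\subsection{Contributions}

\begin{enumerate}
\item We prove the stationarity claim with none of the theorems used by the two routes above. The key is Lemma~\ref{lem:gap}, an inequality for the gap between surrogate and loss. It is \emph{linear} in the gap, so it survives expectations and averages. It therefore bounds a fixed measure of non-stationarity by the terms of a telescoping sum. The empirical cost and the limiting surrogate never appear.
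\item We prove that the inner loop converges for all admissible step sizes, by following the smaller of its two residuals. The proof of stationarity is independent of this part.
\item We drop the compactness and interiority assumptions of \cite{source}. We also show that the printed theorem needs conditions on the stopping criterion and the step sizes. We prove it under weaker ones than its original proof uses.
\end{enumerate}

Several ingredients are borrowed. The recursion for the surrogate values and the final argument on slowly varying series come from \cite{mairal10}. Measuring the noise in the coefficients is the viewpoint of \cite{cappe,dieuleveut}. Measuring non-stationarity through the Moreau envelope follows Davis and Drusvyatskiy \cite{davis}. Lemma~\ref{lem:gap} is a derivative-free relative of the smooth-error property of surrogates in \cite{mairal13}. Lemma~\ref{lem:step} is known \cite{taylor,zhang}, and the use of a concave power of the objective in Proposition~\ref{prop:inner} is the usual \L{}ojasiewicz device \cite{palm}.

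\subsection{Paper structure}

Sect.~\ref{sec:prelim} collects the facts we quote. Sects.~\ref{sec:model} and \ref{sec:online} recall the problem and the algorithm. Sect.~\ref{sec:conv} contains the proof, and Sect.~\ref{sec:example} the example.

\section{Mathematical Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\Pi_\setC$ for the projection onto $\setC$, and $\partial$ for the limiting subdifferential. We apply $\partial$ only to sums $g+p$ with $g$ smooth and $p$ convex, for which $\partial(g+p)=\nabla g+\partial p$.

\begin{Def}[Stationary point]
\label{def:stat}
As in \cite{source}, a point $\x$ is stationary for $h:\real^P\to\real$ if
$$(\forall\di\in\real^P)\quad\liminf_{\eta\downarrow0}\frac{h(\x+\eta\di)-h(\x)}{\eta}\ge0.$$
\end{Def}

\begin{Def}[Proximal operator]
For $\eta>0$ and a proper, lower semicontinuous, convex function $p$, the point $\prox_{\eta p}(\x)$ is the minimizer of $\eta p+\frac12\|\cdot-\x\|^2$.
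\end{Def}

Projections onto closed convex sets and the soft thresholding $\soft_\eta=\prox_{\eta\|\cdot\|_1}$ are special cases.

\begin{fact}[Basic convex analysis \cite{bauschke}]
\label{fact:convex}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $\x$ minimizes a $\lambda$-strongly convex function $G$ over a convex set, then $G(\y)\ge G(\x)+\frac\lambda2\|\y-\x\|^2$ on that set.
\item The mapping $\prox_{\eta p}$ is non-expansive, and $\w=\prox_{\eta p}(\x)$ if and only if $\x-\w\in\eta\,\partial p(\w)$.
\end{enumerate}
\end{fact}

\begin{fact}[\L{}ojasiewicz inequality \cite{bdl}]
\label{fact:loj}
Let $\Psi:\real^n\to\real\cup\{+\infty\}$ be semialgebraic, with a closed domain on which it is continuous. Let $\setD$ be a compact subset of the domain, and let $\Psi_*\in\real$. There exist $\theta\in[\frac12,1)$ and $c_0>0$ such that
$$|\Psi(\w)-\Psi_*|^\theta\le c_0\dist(0,\partial\Psi(\w))$$
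whenever $\w\in\setD$ and $|\Psi(\w)-\Psi_*|$ is small enough.
\end{fact}

The inequality is stated locally in \cite[Sect.~3]{bdl}. The form above follows by covering $\setD\cap\{\Psi=\Psi_*\}$ with finitely many neighborhoods. We use it only in Proposition~\ref{prop:inner}.

\section{System Model and Problem Statement}
\label{sec:model}

The SLF of a map with $P$ pixels is a vector $\f\in\real^P$. The sample at time $t$ consists of a set $\Omega_t$ of $M$ links and their measured shadowing $\sh_t\in\real^M$. The model of \cite{source} predicts $\sh_t$ by $A_{\f}K_t\al$, where $A_{\f}=I_M\otimes\f^\top$, $K_t$ is a kernel matrix, and $\al\in\real^{MP}$ parametrizes the window function. The vector $\al$ is confined to a product $\setC_t$ of closed Euclidean balls around a physical model. Both $K_t$ and $\setC_t$ are determined by $\Omega_t$, which takes finitely many values.

Given $\lambda_1,\lambda_2,\lambda_3>0$, the regularized misfit of the sample is
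\begin{multline*}
\phi_t(\al,\f):=\tfrac12\|\sh_t-A_{\f}K_t\al\|^2+\lambda_3\|\al\|^2\\
+\lambda_1\|\f\|_1+\tfrac12\lambda_2\|\f\|^2 .
\end{multline*}
The loss and the expected cost are
\begin{equation}
\label{eq:cost}
\ell_t(\f):=\min_{\al\in\setC_t}\phi_t(\al,\f),\qquad h(\f):=\E[\ell_t(\f)].
\end{equation}
The goal is to approach the set $\setF^*$ of stationary points of $h$, which is the set to which the proofs in \cite{source} refer.

\section{Online Path Loss Learning}
\label{sec:online}

\subsection{Algorithmic Solution}

At time $t$ the algorithm outputs a pair $(\al_t,\f_t)\in\setC_t\times\real^P$. Freezing $\al_t$ gives an upper bound $q_t$ on $\ell_t$, and the surrogate is the average of these bounds:
$$q_t:=\phi_t(\al_t,\cdot),\qquad\check h_t:=\frac1t\sum_{\tau=1}^tq_\tau .$$
The pair is computed by alternating descent on
$$\Psi_t(\al,\f):=\sum_{\tau<t}q_\tau(\f)+\phi_t(\al,\f),$$
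which we set to $+\infty$ for $\al\notin\setC_t$. Iteration $n$ uses the quadratic functions
$$k^{(n)}:=\phi_t(\cdot,\f^{(n-1)}),\quad g^{(n)}:=\tfrac1t\Psi_t(\al^{(n)},\cdot)-\lambda_1\|\cdot\|_1,$$
and it reads
\begin{align}
\al^{(n)}&=\Pi_{\setC_t}\big(\al^{(n-1)}-\mu_n\nabla k^{(n)}(\al^{(n-1)})\big),\label{eq:astep}\\
\f^{(n)}&=T^{(n)}(\f^{(n-1)}),\label{eq:fstep}
\end{align}
where $T^{(n)}(\f):=\soft_{\gamma_n\lambda_1}(\f-\gamma_n\nabla g^{(n)}(\f))$. The step sizes satisfy
\begin{equation}
\label{eq:steps}
0<\mu_n\le1/L_k,\qquad0<\gamma_n\le1/L_g,
\end{equation}
with $L_k$ and $L_g$ the Lipschitz constants of $\nabla k^{(n)}$ and $\nabla g^{(n)}$. This includes the ranges $(0,(1-\epsilon)/L_k]$ and $(0,(1-\epsilon)/L_g]$ of \cite[Alg.~1]{source}, which we restate as Alg.~\ref{alg:online}.\footnote{Equations \eqref{eq:astep} and \eqref{eq:fstep} are the projected gradient and forward-backward steps prescribed in \cite{source}. The expanded formulas printed there lose the factor $\gamma_n$ in the threshold and factors of $2$ in the gradients, and the theorem prints the step size bounds as products instead of quotients. We also keep the constants $\lambda_3\|\al_\tau\|^2$ in $\check h_t$. They do not affect the iterates, but they are needed for $q_\tau\ge\ell_\tau$.}

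\begin{algorithm}[t]
\caption{Online algorithm of \cite{source}}
\label{alg:online}
\KwIn{$\f_0\in\real^P$}
\For{$t=1,2,\dots$}{
Draw $(\sh_t,\Omega_t)$\;
Choose $\al^{(0)}$ at random and set $\f^{(0)}\gets\f_{t-1}$\;
Apply \eqref{eq:astep} and \eqref{eq:fstep} for $n=1,2,\dots$ until the stopping criterion is met\;
$(\al_t,\f_t)\gets(\al^{(n)},\f^{(n)})$\;
}
\end{algorithm}

\subsection{Stopping Criterion}

Theorem 1 of \cite{source} does not specify the stopping criterion. Its proof takes the output to be \emph{bistable}, meaning that each variable is optimal when the others are fixed. We ask for this only for the newest pair, and only up to a tolerance $\varepsilon_t\ge0$:
\begin{equation}
\label{eq:stop}
q_t(\f_t)\le\ell_t(\f_t)+\varepsilon_t,\qquad\check h_t(\f_t)\le\min\check h_t+\varepsilon_t .
\end{equation}
Proposition~\ref{prop:inner} shows that the inner loop can meet \eqref{eq:stop}. Sect.~\ref{sec:example} shows that a fixed number of iterations is no substitute.

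\section{Convergence Analysis}
\label{sec:conv}

We treat the outer loop first and the inner loop second, with one lemma and one proposition each. The theorem then follows.

\begin{assumption}
\label{ass:iid}
The samples $(\sh_t,\Omega_t)$ have a common distribution with compact support. The sample at time $t$ is independent of $\setN_{t-1}$, the $\sigma$-algebra generated by all samples and random choices up to time $t-1$.
\end{assumption}

\begin{assumption}
\label{ass:stop}
The outputs satisfy \eqref{eq:stop} with deterministic tolerances such that $\varepsilon_t\to0$ and $\sum_t\varepsilon_t/t<\infty$.
\end{assumption}

Assumption~\ref{ass:iid} is the sampling model of \cite{source}. Assumption~\ref{ass:stop} covers exact bistability, $\varepsilon_t=0$, as well as tolerances as large as $1/\log^2(t+1)$.

The first lemma says that a surrogate which is nearly tight at one point is nearly tight, to second order, around it.

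\begin{lemma}
\label{lem:gap}
Let Assumption~\ref{ass:iid} hold, and let $\setF\subset\real^P$ be convex and compact. There is a deterministic $\rho>0$ such that, for all $t$ and all $\x,\y\in\setF$,
\begin{equation}
\label{eq:gap}
(q_t-\ell_t)(\y)\le2(q_t-\ell_t)(\x)+\rho\|\x-\y\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\be\in\setC_t$ attain the minimum in $\ell_t(\y)$. Put $\Delta:=\phi_t(\al_t,\cdot)-\phi_t(\be,\cdot)$, so that the left side of \eqref{eq:gap} is $\Delta(\y)$. The midpoint of $\al_t$ and $\be$ lies in $\setC_t$, and $\phi_t(\cdot,\x)$ is $2\lambda_3$-strongly convex. Hence
$$2\ell_t(\x)\le\phi_t(\al_t,\x)+\phi_t(\be,\x)-\tfrac{\lambda_3}2\|\al_t-\be\|^2,$$
or equivalently
$$\Delta(\x)\le2(q_t-\ell_t)(\x)-\tfrac{\lambda_3}2\|\al_t-\be\|^2 .$$
Only the least squares term of $\phi_t$ couples the two variables. Its mixed second derivative is bounded on $\setC_t\times\setF$ by a deterministic constant $L$, so
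\begin{align*}
\Delta(\y)-\Delta(\x)&\le L\|\al_t-\be\|\,\|\x-\y\|\\
&\le\tfrac{\lambda_3}2\|\al_t-\be\|^2+\tfrac{L^2}{2\lambda_3}\|\x-\y\|^2 .
\end{align*}
Adding the last two displays gives \eqref{eq:gap}.
\end{proof}

We can now prove the central statement.

\begin{proposition}
\label{prop:outer}
Let Assumptions~\ref{ass:iid} and \ref{ass:stop} hold, and let $\setF$ be a deterministic convex compact set containing $\f_1,\f_2,\dots$ Almost surely, every cluster point $\f^*$ of $(\f_t)$ satisfies
\begin{equation}
\label{eq:proxstat}
(\forall\y\in\setF)\quad h(\y)\ge h(\f^*)-\rho\|\y-\f^*\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
The functions $\phi_t(\al,\cdot)$, $\al\in\setC_t$, are uniformly bounded and uniformly Lipschitz on $\setF$. Thus $0\le q_t\le B$ on $\setF$ for a constant $B$, and $h$ is continuous on $\setF$. So is
$$D(\x):=\max_{\y\in\setF}\big\{h(\x)-h(\y)-\rho\|\x-\y\|^2\big\}\ge0,$$
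and we have to show that $D(\f^*)=0$. Let $\x_t$ minimize $\check h_t$ over $\setF$, and put $v_t:=\check h_t(\x_t)\in[0,B]$. We bound $v_t-h(\x_t)$ from above by a telescoping term and from below by $D(\x_t)$. All implied constants are deterministic.

\emph{1) The minimizers move slowly.} For $j\ge t$, the bounds $0\le q_\tau\le B$ give
$$j\check h_j(\x_t)\le tv_t+(j-t)B\le jv_j+(j-t)B .$$
By Fact~\ref{fact:convex}(i), this and \eqref{eq:stop} imply
\begin{equation}
\label{eq:slow}
\|\x_j-\x_t\|^2\le\frac{2B}{\lambda_2}\,\frac{j-t}j,\qquad\|\f_t-\x_t\|^2\le\frac{2\varepsilon_t}{\lambda_2}.
\end{equation}

\emph{2) Upper bound.} Apply \eqref{eq:gap} at time $t+1$ with $\x=\f_{t+1}$ and $\y=\x_t$. By \eqref{eq:stop} and \eqref{eq:slow}, its right side is $\bigO(\varepsilon_{t+1}+1/t)$. Therefore
\begin{align*}
(t+1)v_{t+1}&\le tv_t+q_{t+1}(\x_t)\\
&\le tv_t+\ell_{t+1}(\x_t)+\bigO(\varepsilon_{t+1}+1/t).
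\end{align*}
The new sample is independent of $\x_t$, so $\E[\ell_{t+1}(\x_t)]=\E[h(\x_t)]$ and
\begin{multline}
\label{eq:upper}
\E[v_t-h(\x_t)]\le(t+1)\E[v_t-v_{t+1}]\\+\bigO(\varepsilon_{t+1}+1/t).
\end{multline}

\emph{3) Lower bound.} Apart from the term $\lambda_1\|\cdot\|_1$, the function $q_\tau$ is a quadratic polynomial with bounded, $\setN_\tau$-measurable coefficients. Replace each coefficient by its conditional expectation given $\setN_{\tau-1}$, and let $u_t$ be the average of the resulting functions over $\tau\le t$. Each of the finitely many coefficients of $\check h_t-u_t$ is an average of $t$ bounded, centered and uncorrelated variables, so its second moment is $\bigO(1/t)$. Hence
$$\delta_t:=\max_{\setF}|\check h_t-u_t|\quad\text{satisfies}\quad\E[\delta_t]=\bigO(t^{-1/2}).$$
Now fix $\x,\y\in\setF$, condition \eqref{eq:gap} at time $\tau$ on $\setN_{\tau-1}$, and average over $\tau\le t$:
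$$(u_t-h)(\y)\le2(u_t-h)(\x)+\rho\|\x-\y\|^2 .$$
Almost surely this holds for a countable dense set of pairs, and thus for all pairs by continuity. Take $\x=\x_t$. Since $u_t(\y)\ge v_t-\delta_t$ and $u_t(\x_t)\le v_t+\delta_t$, rearranging and maximizing over $\y$ gives
\begin{equation}
\label{eq:lower}
D(\x_t)\le v_t-h(\x_t)+3\delta_t .
\end{equation}

\emph{4) Summation.} Combining \eqref{eq:upper} and \eqref{eq:lower}, we obtain
$$\E\sum_{t\ge1}\frac{D(\x_t)}{t+1}\le B+\bigO\Big(\sum_{t\ge1}\frac{\varepsilon_{t+1}+t^{-1/2}}{t+1}\Big)<\infty .$$
So the series $\sum_tD(\x_t)/(t+1)$ converges almost surely. Fix an outcome for which it does, and suppose that $D(\f^*)>0$ at a cluster point $\f^*$ of $(\f_t)$. By \eqref{eq:slow} and the continuity of $D$, there are $c,\kappa>0$ and infinitely many $t$ such that $D(\x_j)\ge c$ for all $j\in[t,(1+\kappa)t]$. Each such block of indices contributes at least $c\kappa/(2+\kappa)$ to the series. This contradicts the Cauchy criterion.
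\end{proof}

The rest of the analysis is deterministic. Both \eqref{eq:astep} and \eqref{eq:fstep} are steps of the following kind.

\begin{lemma}
\label{lem:step}
Let $G=g+p$, where $p$ is proper, lower semicontinuous and convex, and $g$ is quadratic with Hessian $H$. Suppose that $\lambda I\preceq H\preceq\eta^{-1}I$ with $\lambda,\eta>0$. Then $T(\w):=\prox_{\eta p}(\w-\eta\nabla g(\w))$ is a contraction with factor $1-\eta\lambda$. Moreover, with $\w_+:=T(\w)$, $d:=\|\w-\w_+\|$ and the residual $\sigma:=\dist(0,\partial G(\cdot))$,
$$\sigma(\w_+)+\lambda d\le\frac d\eta\le\sigma(\w),\quad G(\w)-G(\w_+)\ge\frac{d^2}{2\eta}.$$
\end{lemma}

\begin{proof}
We use Fact~\ref{fact:convex}(ii) throughout. The first claim follows from $\|I-\eta H\|\le1-\eta\lambda$. Every $\bxi\in\partial G(\w)$ satisfies $\w=\prox_{\eta p}(\w-\eta\nabla g(\w)+\eta\bxi)$, so $d\le\eta\|\bxi\|$. With $\di:=\w-\w_+$, the vector $\bxi_+:=(\eta^{-1}I-H)\di$ lies in $\partial G(\w_+)$ and has norm at most $d/\eta-\lambda d$. Finally,
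$$G(\w)-G(\w_+)\ge\bxi_+^\top\di+\tfrac12\di^\top H\di\ge d^2/(2\eta).\qedhere$$
\end{proof}

\begin{proposition}
\label{prop:inner}
Fix $t$ and let the inner loop run indefinitely, with any step sizes satisfying \eqref{eq:steps}. Then $(\al^{(n)},\f^{(n)})$ converges. If $\sum_n\mu_n=\sum_n\gamma_n=\infty$, then the limit satisfies \eqref{eq:stop} with $\varepsilon_t=0$, and any positive tolerance is met after finitely many iterations.
\end{proposition}

\begin{proof}
We construct a nonnegative potential whose decrease bounds the length of each step.

Each update is a step of Lemma~\ref{lem:step} for $\Psi_t$ in one variable, with $\eta=\mu_n$ or $\eta=\gamma_n/t$, and with $\lambda:=\min(\lambda_2,\lambda_3)\le1/\eta$. After the first update, the values of $\Psi_t$ are therefore finite and decrease to a limit $\Psi_*$. By coercivity, the iterates stay in a convex compact set $\setD\subset\setC_t\times\real^P$. The function $\Psi_t$ is semialgebraic, and it is a polynomial plus a convex function of $\al$ plus a convex function of $\f$. Let $\Lambda$ be a Lipschitz constant on $\setD$ for the gradient of the polynomial. Discarding finitely many steps, we may assume that $\psi:=\Psi_t-\Psi_*\le1$ and that Fact~\ref{fact:loj} applies at all iterates.

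Consider one step, of length $d$. Let $a$ be the residual in the variable that moves, $b$ the residual in the other variable, and $m:=\min(a,b)$. Note that $m$ depends only on the current point. A subscript $+$ marks values after the step. Lemma~\ref{lem:step} and the choice of $\Lambda$ give
$$a_++\lambda d\le\frac d\eta\le a,\quad b_+\le b+\Lambda d,\quad\psi-\psi_+\ge\frac{d^2}{2\eta}.$$

If $b\ge d/\eta$, then $m\ge d/\eta\ge m_++\lambda d$.

If $b<d/\eta$, we still have $m_+\le m+\Lambda d$, and Fact~\ref{fact:loj} gives
$$\psi_+^\theta\le c_0(a_++b_+)\le c_0(2+\Lambda/\lambda)\,d/\eta .$$
Since $\frac12\le\theta<1$, $\psi\le1$ and $\lambda d^2\le d^2/\eta\le2(\psi-\psi_+)$, it follows that
$$d\,\psi^\theta\le d\,\psi_+^\theta+d\sqrt{\psi-\psi_+}\le c_1(\psi-\psi_+),$$
with $c_1$ independent of the step. By concavity, $d\le c_2(\psi^{1-\theta}-\psi_+^{1-\theta})$ with $c_2:=c_1/(1-\theta)$. This also holds if $\psi=0$, because then $d=0$.

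In both cases the potential $m+(\lambda+\Lambda)c_2\psi^{1-\theta}$ drops by at least $\lambda d$. The lengths of the steps are thus summable, and the iterates converge.

If the step sizes of a variable have infinite sum, then $d/\eta\to0$ along a subsequence of its steps, and so $a_+\to0$ along it. Passing to the limit in the subgradient inequality shows that the limit minimizes $\Psi_t$ in that variable. The last claim follows because both gaps in \eqref{eq:stop} are continuous functions of $(\al_t,\f_t)\in\setD$.
\end{proof}

It remains to assemble the four parts of \cite[Theorem 1]{source}.

\begin{theorem}
\label{thm:main}
Run Alg.~\ref{alg:online} with $\lambda_1,\lambda_2,\lambda_3>0$, any $\f_0\in\real^P$, and step sizes satisfying \eqref{eq:steps}. In (i)--(iii), fix any $t$ and let the inner loop run indefinitely.
\begin{enumerate}[label=(\roman*)]
\item Each $T^{(n)}$ is a contraction on $\real^P$ with factor $1-\gamma_n\lambda_2$.
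\item If $\sum_n\gamma_n=\infty$, then $F_n:=T^{(n)}\circ\dots\circ T^{(1)}$ converges pointwise to a mapping whose range is a singleton.
\item The sequence $(\f^{(n)})$ converges.
\item Under Assumptions~\ref{ass:iid} and \ref{ass:stop},
$$\lim_{t\to\infty}\ \inf_{\f\in\setF^*}\|\f_t-\f\|=0\quad\text{a.s.}$$
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:step}, since $\nabla^2g^{(n)}\succeq\lambda_2I$. Part (iii) is contained in Proposition~\ref{prop:inner}. Part (ii) follows from these two, because for every $\f$,
$$\|F_n(\f)-\f^{(n)}\|\le\|\f-\f^{(0)}\|\prod_{j=1}^n(1-\gamma_j\lambda_2)\to0 .$$
For (iv), \eqref{eq:stop} gives $\frac{\lambda_2}2\|\f_t\|^2\le\check h_t(\f_t)\le\check h_t(0)+\varepsilon_t$, and the right side has a deterministic bound. So there is a fixed closed ball $\setF$ that contains the $\f_t$ and their cluster points in its interior. By Proposition~\ref{prop:outer}, almost surely every cluster point $\f^*$ satisfies \eqref{eq:proxstat}. Taking $\y=\f^*+\eta\di$ and letting $\eta\downarrow0$ shows that $\f^*\in\setF^*$. A bounded sequence approaches the set of its cluster points, which proves (iv).
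\end{proof}

The theorem in \cite{source} is formulated on a compact convex set $\setF$ that is assumed to contain the iterates. Parts (i)--(iii) restrict to any such set. Proposition~\ref{prop:outer} applies to it as well, even if the minimum in \eqref{eq:stop} is taken only over $\setF$.

The same proof covers the exact alternating scheme of \cite[Proposition 1(iv)]{source}, in which $\al_{t+1}$ minimizes $\phi_{t+1}(\cdot,\f_t)$ over $\setC_{t+1}$ and $\f_t=\x_t$. There $q_{t+1}(\x_t)=\ell_{t+1}(\x_t)$, so Step 2 of Proposition~\ref{prop:outer} holds with no error term, and the other steps are unchanged.

\section{Evaluation on a Scalar Example}
\label{sec:example}

Assumption~\ref{ass:stop} and the condition $\sum_n\gamma_n=\infty$ are absent from the statement in \cite{source}. Its proof uses stronger ones, namely exact bistability and contraction factors bounded away from $1$. We now show that the statement is false if either condition is simply omitted.

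Let $M=P=1$, $K_t=\hat s_t=1$, $\setC_t=[0,1]$, $\lambda_2=\lambda_3=1$ and $\lambda_1\le1$. Then \eqref{eq:cost} gives
$$h(f)=\frac1{2+\max(f,0)^2}+\frac{f^2}2+\lambda_1|f| .$$
For $f\ne0$ the derivative has the sign of $f$, so $\setF^*=\{0\}$. For $\alpha,f\in[0,1]$ we have $L_k\le3$ and $L_g\le2$, so step sizes up to $\frac14$ are admissible, also in \cite{source}. With $\mu_n=\frac14$ and $\gamma_n\le\frac14$, the updates preserve $[0,1]$ and read
\begin{align*}
\alpha&\mapsto\tfrac14\big((2-f^2)\alpha+f\big)\ge\alpha/4,\\
f&\mapsto\soft_{\gamma_n\lambda_1}\big(f-\gamma_n(1+\overline{\alpha^2})f+\gamma_n\overline\alpha\big)\ge\gamma_n(\overline\alpha-\lambda_1).
\end{align*}
Here a bar denotes the average over $\alpha_1,\dots,\alpha_{t-1}$ and the current $\alpha$. Let $f_0\in[0,1]$, and draw the values $\alpha^{(0)}$ independently and uniformly from $[0,1]$. The printed hypotheses of \cite{source} then hold with $\setF=[-2,2]$.

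\subsection{A Fixed Number of Inner Iterations}

Stop every inner loop after $N$ iterations, and take $\gamma_n=\frac14$ and $\lambda_1=4^{-N-1}$. Each $\alpha_t$ is at least $4^{-N}$ times its initial value. By the law of large numbers, $\liminf_t\overline\alpha\ge4^{-N}/2=2\lambda_1$, and hence $\liminf_tf_t\ge\lambda_1/4>0$ almost surely. So for every $N$ there is an instance in which the conclusion of (iv) fails.

\subsection{Summable Step Sizes}

The mapping $T^{(n)}$ moves each point of $[0,1]$ by at most $3\gamma_n$. If $\sum_n\gamma_n<\frac16$, then $F_n(0)$ and $F_n(1)$ stay a positive distance apart, and the conclusion of (ii) fails.

\section{Conclusions}

We have given a short proof of the convergence theorem of \cite{source}, with its two tacit conditions made explicit and weakened, and without its compactness and interiority assumptions. Almost sure stationarity follows from inequality \eqref{eq:gap}, used once to control the newest surrogate and once, after averaging, to compare the surrogate with the expected cost. The \L{}ojasiewicz inequality enters only in the analysis of an inner loop that runs indefinitely. Like the original theorem, the result concerns the distance to the stationary set, and it does not assert that the outer iterates have a single limit.

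\end{document}
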